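# Limits of Multi-Subspace Classification from Permuted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many subspaces can be told apart from permuted data. We are given $L$ known $r$-dimensional subspaces of $\mathbb R^M$ and a noisy vector from one of them, in which all but $M_1$ randomly chosen entries are shuffled, and we must name the subspace. This is the outlier classification step in the matrix recovery pipeline of Xie and Fan. We assume Gaussian coefficients, Gaussian noise at a fixed signal-to-noise ratio $s$, and $r\le M/2$. For subspaces of coherence at most $\mu\in[2,M/r]$, we show that the largest feasible $\log L$ is, up to powers of $\log M$,

$$\min\{M^{1/3},\sqrt\mu\}+\frac{M_1^2}{M}\min\Big\{\Big(\frac M{M_1}\Big)^{1/3},\ \sqrt\mu,\ \sqrt{1+\frac{M_1}{r}}\Big\}.$$

The impossibility half holds for every arrangement of subspaces and every classifier. For uniformly random subspaces with $L\to\infty$, $\log L=o(r)$ and $r=o(M)$, we also prove a sharp threshold at $M_1=\sqrt{2(1+1/s)M}\,(r\log L)^{1/4}$. The plain cosine distance attains it.

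## 1 Introduction

### 1.1 Background and Motivation

In record linkage and de-anonymization, the attributes of a record may arrive in the wrong order. Xie and Fan (2024) study such data when the records come from a union of subspaces. Their pipeline detects the permuted columns, called outliers, estimates the subspaces, assigns each outlier to a subspace, and then repairs it.

Their theory concerns the assignment step. Their classifier repeatedly removes the entries with the largest residuals and then compares cosine distances. For a noiseless column from a random subspace, they approximate the probability that the first entry removed is a shuffled one. They observe that a larger number of subspaces makes the task harder, and they leave fully shuffled data open.

We ask how far this step can be improved. There are two cases: the most favourable subspaces of a given rank and coherence, and the random subspaces of their analysis.

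### 1.2 Related Work

Without noise, uniqueness is understood for one subspace (Unnikrishnan, Haghighatshoar, and Vetterli 2018) and for several (Peng and Tsakiris 2021). With noise, the work closest to ours treats one Gaussian design. Lufkin, Wu, and Xu (2024) find thresholds for recovering the permutation. Gong, Wu, and Xu (2026) show, among other things, that a fully shuffled response is undetectable at fixed noise when $r\to\infty$ and $r\le M/\log^3M$.

Diakonikolas et al. (2025) prove a statistical query lower bound for regression with oblivious contamination. In our notation its scale is $M_1\approx\sqrt M\,r^{1/4}$, which reappears in Theorem 2. None of these works determines how many subspaces can be classified under noise.

Nokleby, Rodrigues, and Calderbank (2015) pose that counting question without permutations, viewing subspaces as codewords. Makur (2020) and Tang and Polyanskiy (2023) count messages in the noisy permutation channel. There the alphabet is fixed and finite, all entries are shuffled, and $\log L$ has order $\log M$. Our problem has real entries, a partial shuffle, and $r$ unknown coefficients, and each of these changes the answer.

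### 1.3 Contributions of This Work

At a fixed signal-to-noise ratio, we determine the largest feasible $\log L$ up to logarithmic factors, for every shuffled ratio, every rank $r\le M/2$, and every coherence bound $\mu\ge2$. In particular, $\exp(M^{1/3-o(1)})$ suitable subspaces of rank at most $M^{1/3}$ can be classified from a fully shuffled column, and the exponent $1/3$ is optimal. For random subspaces with $1\ll\log L\ll r\ll M$, we find the required number of unshuffled entries, including its leading constant.

## 2 Methodology

### 2.1 Problem Formulation

Let $U_1,\dots,U_L\in\mathbb R^{M\times r}$ be orthonormal bases of subspaces $\mathcal S_1,\dots,\mathcal S_L$. Draw a label $k$ uniformly from $[L]$ and set

$$y=U_k\beta+w,\qquad \beta\sim\mathcal N(0,\tau^2I_r),\qquad w\sim\mathcal N(0,I_M),\qquad \tau^2=\frac{sM}{r}.$$

Thus $s$ is the signal-to-noise ratio. A uniformly random set $\mathcal A$ of $M_1$ entries stays in place. The remaining set $\mathcal O$, of size $M_2=M-M_1$, is permuted uniformly at random, which gives the outlier $\tilde y$. All these choices are independent. A classifier sees $\tilde y$ and the bases and returns a label $\hat k$. We write

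$$\varepsilon=\frac{M_1}{M},\qquad \lambda=\frac{M_1^2}{M}.$$

A subspace has *coherence at most $\mu$* if every row of its basis has squared norm at most $\mu r/M$. The choice $\mu=M/r$ imposes no restriction.

This is the model of Xie and Fan with noise added, as in their experiments. Noise is needed for the question to make sense: without it, exhaustive search separates any finite number of generic subspaces. They also exclude cycles of length one and two on $\mathcal O$. For $M_2\ge3$ this conditions on an event of probability bounded away from zero, so vanishing probabilities still vanish.

### 2.2 Proposed Constructions

We draw the $L$ subspaces independently from one of two distributions. The classifier returns the subspace with the largest score, and each score takes time polynomial in $M$.

Both distributions use a matrix $W\in\mathbb R^{\lceil M/2\rceil\times r}$ with orthonormal columns and rows of equal norm. It exists for $r\le M/2$ by the Schur–Horn theorem, and its squared row norms are at most $2r/M$.

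**Construction 1: Block Subspaces.** Fix a height $h$ and integers $d\le r$ and $m\le\tau^2/h^2$, with $n=dm\le M/2$.

1. Draw $c_{jt}$ independently and uniformly from $[1/2,1]$, for $j\in[d]$ and $t\in[m]$.
2. Let $V\in\mathbb R^{\lfloor M/2\rfloor\times r}$ have $n$ *marked* rows. Row $(j,t)$ has the single nonzero entry $hc_{jt}/\tau$, in column $j$. The other rows are zero.
3. Stack $V$ on $W(I-V^\top V)^{1/2}$ and permute the rows uniformly at random. Since $V^\top V\preceq I$, this gives an orthonormal basis. Let $\iota(j,t)$ be the final position of row $(j,t)$.

Given a number $b$, row $(j,t)$ is a *hit* if $|bc_{jt}-\tilde y_i|\le2\log M$ for an allowed index $i$. In *histogram mode* every $i$ is allowed. In *position mode* only $i=\iota(j,t)$ is allowed. The score is

$$\sum_{j=1}^d\max_{b\in\mathcal G}\#\{t:(j,t)\text{ is a hit for }b\},\qquad \mathcal G=\Big\{b\in\mathbb Z:\frac h{\log M}\le|b|\le h\log M+1\Big\}.$$

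**Construction 2: Support Subspaces.** Pair the coordinates as $(1,2),(3,4),\dots$ and select one from each pair by a fair coin. Put $e_i=1$ on selected coordinates and $e_i=-1$ on their partners. If $M$ is odd, put $e_M=0$. Place the rows of $W$ on the coordinates with $e_i\ge0$, and zeros elsewhere. The score is $\sum_ie_i\tilde y_i^2$.

## 3 Theory for Outlier Classification

We first allow arbitrary subspaces.

**Assumption 1.** The ratio $s>0$ is fixed, $1\le r\le M/2$, $2\le\mu\le M/r$, and $0\le M_1\le M$.

Define

$$\kappa_0=\min\{M^{1/3},\sqrt\mu\},\qquad \kappa_1=\min\big\{\varepsilon^{-1/3},\sqrt\mu,\sqrt{1+M_1/r}\big\},\qquad \Psi=\kappa_0+\lambda\kappa_1 .$$

**Theorem 1.** *Under Assumption 1, there are constants $c,C>0$, depending only on $s$, such that the following hold for $L\ge2$ as $M\to\infty$. The $o(1)$ terms are uniform in $r,\mu,M_1,L$.*

*(a) For every $L$ subspaces of dimension $r$ and coherence at most $\mu$, and every classifier,*

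$$\Pr(\hat k=k)\le\frac{C\,\Psi\log^3M}{\log L}+o(1).$$

*(b) If $\log L\le c\,\Psi/\log^4M$, there are $L$ such subspaces and a classifier from Section 2.2 with $\Pr(\hat k=k)=1-o(1)$.*

With no coherence restriction, $r=M^a$ and $M_1=M^b$, the formula has five regimes.

| Range of $(a,b)$ | Largest $\log L$, up to logarithmic factors |
|---|---|
| $a\le\frac13,\ b\le\frac35$ | $M^{1/3}$ |
| $a\ge\frac13,\ b\le\min\{\frac35,\frac{3-a}4\}$ | $\sqrt{M/r}$ |
| $\frac{3-a}4\le b\le a$ | $M_1^2/M$ |
| $\max\{\frac35,a\}\le b\le\frac{2+3a}5$ | $M_1^{5/2}/(M\sqrt r)$ |
| $b\ge\max\{\frac35,\frac{2+3a}5\}$ | $M_1^{5/3}/M^{2/3}$ |

For $r\le M^{3/5}$, leaving $M^{3/5}$ entries in place is therefore no better, up to logarithmic factors, than shuffling everything. Coherence, usually an obstacle in matrix recovery, helps here. If $\mu$ is polylogarithmic, $\log L$ cannot exceed $1+M_1^2/M$ by more than logarithmic factors.

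To interpret the formula, suppose that a column uses $\kappa$ values that remain distinguishable under noise. Its histogram then carries about $\kappa$ units of information. The positions add about $\lambda$ units for each value that occurs at least $M_1$ times. Three effects limit $\kappa$:

- **Coherence** confines the entries to a range of about $\sqrt\mu$.
- **Energy** forces $\kappa^3\lesssim M$ for the histogram and $M_1\kappa^3\lesssim M$ for the positions.
- **Unknown coefficients** limit what the positions add. Even if $\mathcal A$ were known, its entries would predict another entry only to relative precision about $(1+M_1/r)^{-1/2}$.

We next turn to random subspaces, as in the analysis of Xie and Fan.

**Assumption 2.** The bases are independent and Haar distributed. The ratio $s>0$ is fixed, $L\to\infty$, $\log L=o(r)$, and $r=o(M)$.

**Theorem 2.** *Under Assumption 2, fix $\zeta\in(0,1)$ and let*

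$$M_1^*=\sqrt{2(1+1/s)M}\,(r\log L)^{1/4}.$$

*(a) If $M_1\ge(1+\zeta)M_1^*$, the rule $\hat k=\arg\max_{k'}\|U_{k'}^\top\tilde y\|$ is correct with probability tending to one.*

*(b) If $M_1\le(1-\zeta)M_1^*$, every classifier is correct with probability tending to zero.*

The rule in (a) is the classifier of Xie and Fan with no entries removed. Under Assumption 2 it tolerates a shuffled ratio tending to one, and no removal scheme improves its threshold to first order. The proofs are in the Appendix.

## 4 Conclusion and Future Directions

At fixed noise, we determined the largest feasible $\log L$ up to logarithmic factors, and found the sharp threshold for random subspaces under Assumption 2. The impossibility results give the classifier the exact bases, so they also apply when the bases are estimated from other, independent columns.

The two halves of Theorem 1 differ by a factor of order $\log^7M$, which we have not removed. We also leave open signal-to-noise ratios that grow with $M$, and random subspaces outside the range of Assumption 2.

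## Appendix A: Notation and Prerequisite Knowledge

Write $\ell=\log M$ and $x=U_k\beta$, and let $u_i^\top$ be the rows of $U_k$. Throughout, $M$ is large and $C$ depends only on $s$. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $\mathrm{KL}$.

A hypergeometric variable is dominated in convex order by the corresponding binomial (Hoeffding 1963), so it obeys the same Chernoff bounds. A random subset $\mathcal B$ of a fixed set of size at most $M^2$ can be described by its size and a list of its elements, so

$$H(\mathcal B)\le C\ell\,(1+\mathbb E|\mathcal B|).\tag{1}$$

We also use two published results. The first is a form of the Brascamp–Lieb inequality.

**Proposition 1** (Chen, Dafnis, and Paouris 2015, Theorem 1(i)). *Let $(x_i)$ be a centered Gaussian vector whose covariance satisfies $\Sigma\preceq p\operatorname{diag}(\Sigma)$, with $p\ge1$. For nonnegative measurable $\psi_i$,*

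$$\mathbb E\prod_i\psi_i(x_i)\le\prod_i\big(\mathbb E\psi_i(x_i)^p\big)^{1/p}.$$

**Proposition 2** (Bai and Hsing 2005; Jiao, Wu, and Xu 2025, Theorem 1). *Take $n$ independent pairs of standard Gaussians with correlation $\sqrt\rho<1$, and shuffle the second coordinates uniformly. The likelihood ratio with respect to $\mathcal N(0,I_{2n})$ has second moment, under that law, equal to the coefficient of $t^n$ in $\prod_{j\ge0}(1-t\rho^j)^{-1}$. In particular, it is at most $\prod_{j\ge1}(1-\rho^j)^{-1}$.*

## Appendix B: Proof of Theorem 1(a)

### B.1 Reduction to a Finite Alphabet

We pass the noise through a lattice, using the Gaussian convolution argument familiar from lattice cryptography (Peikert 2010). Let $\Delta=\ell^{-1/2}$ and let $f_t$ be the density of $\mathcal N(0,t)$. For $t\ge1/4$, Poisson summation gives, uniformly in $\xi$,

$$\Delta\sum_{a\in\Delta\mathbb Z}f_t(a-\xi)=\sum_{j\in\mathbb Z}e^{-2\pi^2tj^2\ell}\cos(2\pi j\xi/\Delta)=1+O(M^{-4}).\tag{2}$$

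Given $x$, draw independent $z_i^0\in\Delta\mathbb Z$ with probabilities proportional to $f_{1/2}(a-x_i)$. Then

$$\Pr(z_i^0=a\mid x)=(1+O(M^{-4}))\,\Delta f_{1/2}(a-x_i).\tag{3}$$

Put $\sigma_i^2=\frac12+\tau^2\|u_i\|^2$. Let $z_i=z_i^0$ if $|z_i^0|\le4\sigma_i\sqrt\ell$, and $z_i=0$ otherwise. Let $\tilde z$ be the partial shuffle of $z$.

**Lemma 1.** *If $w'\sim\mathcal N(0,I_M/2)$ is independent, the laws of $(k,\tilde z+w')$ and $(k,\tilde y)$ are within total variation distance $O(M^{-3})$.*

*Proof.* We have the identity

$$f_{1/2}(a-x_i)\,f_{1/2}(\xi-a)=f_1(\xi-x_i)\,f_{1/4}\big(a-\tfrac{x_i+\xi}2\big).$$

Sum over $a$ and use (2) and (3). The conditional density of $z_i^0+w_i'$ is $(1+O(M^{-4}))f_1(\xi-x_i)$. Also $\Pr(z_i^0=a\mid k)\le2\Delta f_{\sigma_i^2}(a)$, so $\Pr(z_i\ne z_i^0)=O(M^{-7})$. Sum these errors over $i$. Finally, adding i.i.d. noise before or after the shuffle gives the same law. ∎

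By Fano's inequality, it now suffices to prove

$$I(k;\tilde z)\le C\Psi\ell^3.\tag{4}$$

We have $\sigma_i^2\le\frac12+s\mu$ and $\sum_i\sigma_i^2=(\frac12+s)M$. Hence the entries of $z$ lie in a fixed alphabet of size at most $C\sqrt\mu\,\ell\le M$, and $\mathbb E[\|z\|^2\mid k]\le CM$. If $M_1>M/2$, then (4) follows from $I(k;\tilde z)\le M\ell$. Assume from now on that $M_1\le M/2$.

Let $n_a$ count the symbol $a$ in $z$, and let $\bar n_a=\mathbb E[n_a\mid k]$. Using either the size of the alphabet or a split at $|a|=M^{1/3}$, we get

$$\sum_a\min\{1,\bar n_a\}\le C\kappa_0\ell.\tag{5}$$

So the number $K$ of distinct symbols in $z$ has $\mathbb EK\le C\kappa_0\ell$. By (1), the histogram $T=\{(a,n_a):n_a\ge1\}$ has $H(T)\le C\kappa_0\ell^2$.

### B.2 Information in the Small Symbols

Write $p(a)=n_a/M$. We first compare the shuffle with a product law. Tang and Polyanskiy (2023) and Han and Niles-Weed (2024) make comparisons of this kind for full shuffles.

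**Lemma 2.** $\sum_iH(\tilde z_i\mid z)-H(\tilde z\mid z)\le C\kappa_0\ell^2$.

*Proof.* Fix $z$. The corresponding difference is at most the divergence of the law of $\tilde z$ from any product law. Take the product law that puts each $i$ in $\mathcal A$ independently with probability $\varepsilon$, keeps $z_i$ there, and fills the other positions independently from $p$. Including $\mathcal A$ in both laws can only increase the divergence.

Under the product law, $|\mathcal A|=M_1$ has probability at least $1/(M+1)$, since $M_1$ is the mode. Let $p_{\mathcal O}$ be the empirical law of $z$ on $\mathcal O$. By the method of types (Cover and Thomas 2006, Theorem 11.1.4), the filled entries have empirical law $p_{\mathcal O}$ with probability at least $(M+1)^{-K}e^{-M_2\mathrm{KL}(p_{\mathcal O}\|p)}$. Given this, their arrangement is uniform. The divergence is therefore at most

$$(K+1)\log(M+1)+M_2\,\mathbb E\chi^2(p_{\mathcal O}\|p).$$

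The last term is at most $K$, because $p_{\mathcal O}(a)$ has mean $p(a)$ and variance at most $p(a)/M_2$. Now average over $z$. ∎

For $R\in(0,\infty]$, call a symbol *small* if $|a|\le R$ and *large* otherwise. Obtain $z'$ and $\tilde z'$ from $z$ and $\tilde z$ by replacing every small symbol by $0$.

**Lemma 3.**

$$I(k;\tilde z)\le I(k;\tilde z',T)+C\kappa_0\ell^2+4\,\mathbb E\sum_{|a|\le R}\min\{\lambda,\varepsilon\ell n_a\}.$$

*Proof.* Since $k\to z\to\tilde z$ is a Markov chain, $I(k;\tilde z)\le I(k;\tilde z',T)+I(z;\tilde z\mid\tilde z',T)$. Subadditivity of entropy and Lemma 2 give

$$H(\tilde z\mid\tilde z',z)=H(\tilde z\mid z)-H(\tilde z'\mid z)\ge\sum_iH(\tilde z_i\mid\tilde z_i',z)-C\kappa_0\ell^2.$$

Also $H(\tilde z\mid\tilde z',T)\le\sum_iH(\tilde z_i\mid\tilde z_i',T)$. It remains to bound $\sum_iI(z;\tilde z_i\mid\tilde z_i',T)$.

Given $z$, the law of $\tilde z_i$ is $\varepsilon'\delta_{z_i}+(1-\varepsilon')p$, where $\varepsilon'=M_1/(M-1)\le2\varepsilon$. Let $S$ be the set of small symbols. Only the case $\tilde z_i\in S$ contributes. In that case we bound the information by the divergence from $p_S=p(\cdot\mid S)$, which is a function of $T$.

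If $z_i\notin S$, this divergence is zero. If $z_i\in S$, the case has probability $\nu=\varepsilon'+(1-\varepsilon')p(S)\ge p(S)$, and the conditional law is $\theta\delta_{z_i}+(1-\theta)p_S$ with $\theta=\varepsilon'/\nu$. By $\mathrm{KL}\le\chi^2$ and by convexity, the contribution is at most

$$\nu\min\Big\{\frac{\theta^2}{p_S(z_i)},\ \theta\log\frac1{p_S(z_i)}\Big\}\le\min\Big\{\frac{\varepsilon'^2}{p(z_i)},\ \varepsilon'\ell\Big\}.$$

Sum over the $n_a$ indices with $z_i=a$, and then over $a\in S$. ∎

Take $R=\infty$, so that $I(k;\tilde z',T)\le H(T)$. This proves (4) when $M_1=0$. For $M_1\ge1$, the sum in Lemma 3 is at most $C\lambda\sqrt\mu\,\ell$, by the size of the alphabet. Splitting at $|a|=\varepsilon^{-1/3}$ also bounds its mean by

$$C\lambda\varepsilon^{-1/3}\sqrt\ell+\varepsilon\ell\cdot\varepsilon^{2/3}\,\mathbb E\|z\|^2\le C\lambda\varepsilon^{-1/3}\ell.$$

This accounts for two of the three terms in $\kappa_1$.

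### B.3 Information in the Large Symbols

For the third term, put $\omega=\sqrt{1+M_1/r}$ and take

$$R=4\sqrt{(1+2s+\varepsilon\tau^2)\ell}\le C\omega\sqrt\ell.$$

The sum in Lemma 3 is now at most $C\lambda\omega\ell$, so the next lemma completes the proof of (4).

**Lemma 4.** *For $1\le M_1\le M/2$, we have $I(k;\tilde z',T)\le C(\kappa_0+\lambda\omega)\ell^3$.*

The difficulty is that the shuffled entries depend on the same unknown $\beta$ as the unshuffled ones. We show that a constant fraction of them can be replaced by independent samples, and that these samples suffice to hide the unshuffled entries.

*Proof.* For a given $k$, a large symbol can occur only at indices in

$$J=\{i:\tau^2\|u_i\|^2>\tfrac12+2s+\varepsilon\tau^2\}.$$

Since $\sum_i\tau^2\|u_i\|^2=sM$, we have $|J|\le M/2$. Call a large symbol *frequent* if $\bar n_a\ge200\ell/\varepsilon$, and *rare* otherwise. Define a law $q$, depending on $k$, by

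$$q(a)=\frac{\lfloor\bar n_a/16\rfloor}M\quad(a\text{ frequent}),\qquad q(0)=\frac{\lfloor M/16\rfloor}M.$$

The remaining mass, at least $7/8$, goes to a blank symbol $\star$.

Define a vector $v$ as follows. For $i\in\mathcal A$, let $v_i=\star$ if $z_i$ is rare, and $v_i=z_i'$ otherwise. For $i\in\mathcal O$, draw $v_i$ independently from $q$. Let $\mathcal B=\{(i,z_i):i\in\mathcal A,\ z_i\text{ rare}\}$.

**Step 1: Each frequent symbol occurs often enough.** Fix $k$. The covariance of $(x_i)_{i\in J}$ is at most $\tau^2I$, and its diagonal entries exceed $\varepsilon\tau^2$. Apply Proposition 1 with exponent $1/\varepsilon$ to $\psi_i(x_i)=\mathbb E[e^{-\varepsilon\mathbf 1\{z_i=a\}}\mid x_i]$. With Jensen's inequality, this gives, for large $a$,

$$\mathbb Ee^{-\varepsilon n_a}\le\prod_{i\in J}\big(\mathbb Ee^{-\mathbf 1\{z_i=a\}}\big)^{\varepsilon}\le e^{-(1-1/e)\varepsilon\bar n_a}.$$

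So a frequent $a$ has $n_a\ge\bar n_a/2$ except with probability $e^{-\varepsilon\bar n_a/8}$. In that case it occurs at least $\bar n_a/8$ times in $z'_{\mathcal O}$, except with probability $e^{-\bar n_a/32}$. It occurs at most $\bar n_a/8$ times in $v_{\mathcal O}$, except with probability $e^{-\bar n_a/48}$. The symbol $0$ always occurs at least $M/2$ times in $z'$, so the last two bounds hold for it with $M$ in place of $\bar n_a$.

Let $\mathcal E$ be the event that no symbol other than $\star$ occurs more often in $v_{\mathcal O}$ than in $z'_{\mathcal O}$. A union bound gives $\Pr(\mathcal E^c)\le3M^{-3}$.

**Step 2: Simulating the shuffle.** Build a vector $\hat z$ from $(T,\mathcal B,v)$ alone. Start with $v$ and write the symbols of $\mathcal B$ in their positions. Then fill the remaining blanks with a uniformly random arrangement of the unused symbols of $z'$, whose counts are known from $T$. If some symbol has been overused, set $\hat z=0$.

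Condition on $(k,z,\mathcal A)$ and on symbol counts of $v_{\mathcal O}$ for which $\mathcal E$ holds. Then $\hat z$ agrees with $z'$ on $\mathcal A$ and has the same multiset on $\mathcal O$. Its law is invariant under permutations of $\mathcal O$, so it is exactly the law of $\tilde z'$. We may therefore couple $\hat z=\tilde z'$ on $\mathcal E$. Fano's inequality gives $H(\tilde z'\mid\hat z)\le\log2+3M^{-2}\ell\le1$. Hence

$$I(k;\tilde z',T)\le1+I(k;T,\mathcal B,v)\le1+H(T)+H(\mathcal B)+H(q)+\max_k\mathrm{KL}(P_{v\mid k}\,\|\,q^{\otimes M}).$$

A rare symbol has $\varepsilon\bar n_a\le200\ell\min\{1,\bar n_a\}$, so (5) gives $\mathbb E|\mathcal B|\le C\kappa_0\ell^2$. By (5) again, there are at most $C\kappa_0\ell$ frequent symbols. By (1), the three entropies sum to at most $C\kappa_0\ell^3$.

**Step 3: The remaining divergence.** Fix $k$ and reveal the coordinates in an independent uniformly random order $i_1,\dots,i_M$. Put $\mathcal A_t=\mathcal A\cap\{i_1,\dots,i_{t-1}\}$. Let $\mathcal F_t$ be generated by the order, the set $\mathcal A_t$, the values $(z_j^0)_{j\in\mathcal A_t}$, and the first $t-1$ revealed entries of $v$. Define

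$$\varepsilon_t=\Pr(i_t\in\mathcal A\mid\mathcal F_t)=\frac{M_1-|\mathcal A_t|}{M-t+1},\qquad p_t(a)=\Pr(z_{i_t}=a\mid\mathcal F_t).$$

Given $\mathcal F_t$, the event $i_t\in\mathcal A$ is independent of $z_{i_t}$, and on its complement $v_{i_t}$ has law $q$. The chain rule, convexity and $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(P_{v\mid k}\,\|\,q^{\otimes M})\le\sum_{t=1}^M\mathbb E\Big[\varepsilon_t^2\Big(C+\sum_{a\text{ frequent}}\frac{p_t(a)^2}{q(a)}\Big)\Big].\tag{6}$$

The constant accounts for the symbols $0$ and $\star$.

By (3), the density of $\beta$ given $\mathcal F_t$ is at most twice a Gaussian density with inverse covariance

$$\Gamma_t=\tau^{-2}I+2\sum_{j\in\mathcal A_t}u_ju_j^\top.$$

Suppose $i_t=i\in J$. By Cauchy–Schwarz, the conditional density of $x_i$ is at most

$$(u_i^\top\Gamma_t^{-1}u_i)^{-1/2}\le\frac{(u_i^\top\Gamma_tu_i)^{1/2}}{\|u_i\|^2}=:D_t.$$

Thus $p_t(a)\le2\Delta D_t$ for every large $a$. Write $g_i(a)=\Pr(z_i=a\mid k)$. Since $D_t$ depends only on the order and on $\mathcal A_t$,

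$$\mathbb E[p_t(a)^2\mid\text{order},\mathcal A_t]\le2\Delta D_t\,g_i(a).$$

Given $\varepsilon_t$ and $i_t=i$, the set $\mathcal A_t$ is a uniform subset of $[M]\setminus\{i\}$ of a fixed size at most $M_1$. Since $\sum_ju_ju_j^\top=I$, the conditional mean of $\Gamma_t$ is at most $(\tau^{-2}+4\varepsilon)I$. If $a$ is large and $g_i(a)>0$, then $|a|\le4\sigma_i\sqrt\ell$ and $\sigma_i^2\le2\tau^2\|u_i\|^2$. Therefore

$$\mathbb E[D_t\mid\varepsilon_t,\,i_t=i]\le\frac{\sqrt{1+4\varepsilon\tau^2}}{\tau\|u_i\|}\le\frac{C\omega\sqrt\ell}{|a|}.$$

The index $i_t$ is uniform and independent of $\varepsilon_t$. For frequent $a$ we have $\frac1M\sum_ig_i(a)=\bar n_a/M\le32q(a)$. Consequently

$$\mathbb E\Big[\sum_{a\text{ frequent}}\frac{p_t(a)^2}{q(a)}\ \Big|\ \varepsilon_t\Big]\le C\omega\sqrt\ell\sum_{a\text{ frequent}}\frac{\Delta}{|a|}\le C\omega\ell^{3/2}.$$

Finally, the hypergeometric variance gives $\mathbb E\varepsilon_t^2\le\varepsilon^2+\varepsilon/(M-t+1)$. Since $\varepsilon\le\lambda$, we get $\sum_t\mathbb E\varepsilon_t^2\le C\lambda\ell$. So (6) is at most $C\lambda\omega\ell^{5/2}$. ∎

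## Appendix C: Proof of Theorem 1(b)

We bound the error averaged over the random construction. Some fixed arrangement then does at least as well.

### C.1 Block Subspaces

In histogram mode put $\eta=1$ and $N=h/(1600\ell^2)$. In position mode put $\eta=\varepsilon$ and $N=M_1h/(1600\ell^2)$.

**Lemma 5.** *Suppose that*

$$8\ell^2\le h\le\sqrt{s\mu},\qquad Nh^2\le sM/2,\qquad \eta\min\{N,\tau^2/h^2\}\ge8\ell.$$

*Use Construction 1 with $m=\lfloor\min\{N,\tau^2/h^2\}\rfloor$ and $d=\lfloor N/m\rfloor$. The subspaces have coherence at most $\mu$, and the error is $o(1)$ whenever $\log L\le\eta N/16$.*

*Proof.* We have $N/2\le n\le N\le M/2$ and $\eta m\ge4\ell$. Either $d=1$ or $d\le2Nh^2/\tau^2\le r$, so the construction is defined. Marked rows have squared norm at most $h^2/\tau^2\le\mu r/M$. The other rows have squared norm at most $2r/M$.

The unmarked entries of $y$ have variance at most $1+2s$. So with probability $1-o(1)$, all of them and all $w_i$ are at most $\ell$ in absolute value. In particular, at most $n$ entries of $\tilde y$ exceed $\ell$ in absolute value.

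*The true subspace.* The marked entries of $x$ are $b_jc_{jt}$, where $b_j=h\beta_j/\tau\sim\mathcal N(0,h^2)$. By Markov's inequality, with probability $1-O(1/\ell)$ at least half of the $b_j$ satisfy $h/\ell\le|b_j|\le h\ell$. Each such $b_j$ is within distance $1$ of $\mathcal G$.

In histogram mode, all rows of these blocks are hits, and there are at least $n/2$ of them. In position mode, those located in $\mathcal A$ are hits. There are at least $\varepsilon n/4$ of these, except with probability $e^{-\varepsilon n/16}\le M^{-1/4}$. In both modes the score is at least $\eta n/4$.

*A wrong subspace.* It is independent of $\tilde y$. Fix $\tilde y$ and one value $b\in\mathcal G$ for each block. Since $|bc_{jt}|\ge4\ell$, only entries exceeding $\ell$ in absolute value can produce a hit. The number $bc_{jt}$ falls within $2\ell$ of a given value with probability at most $8\ell^2/h$.

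Reveal the marked rows one at a time. The conditional probability of a hit is at most $8n\ell^2/h$ in histogram mode, and at most $\frac n{M-n}\cdot8\ell^2/h$ in position mode. Both bounds are at most $\eta/100$. With $u=\lceil\eta n/4\rceil$, the probability of at least $u$ hits is at most

$$\binom nu\Big(\frac\eta{100}\Big)^u\le\Big(\frac{4e}{100}\Big)^u\le e^{-\eta n/2}.$$

There are at most $M^d\le e^{\eta n/4}$ choices of the values $b$, and $L\le e^{\eta n/8}$. So some wrong score reaches $\eta n/4$ with probability at most $e^{-\eta n/8}\le M^{-1/2}$. ∎

### C.2 Support Subspaces

**Lemma 6.** *If $\lambda\ge\ell$ and $\log L\le\lambda/\ell$, Construction 2 has coherence at most $2$ and error $o(1)$.*

*Proof.* The coherence bound follows from the row norms of $W$. Condition on the signs $e$ of the true subspace. We have $\sum_ie_i=0$ and $\mathbb Ey_i^4\le C$. Expanding $y_i^2=(x_i+w_i)^2$ shows that $\sum_ie_iy_i^2-\|\beta\|^2$ has second moment $O(M)$.

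Given $y$, the part of the score on $\mathcal A$ has mean $\varepsilon\sum_ie_iy_i^2$ and variance at most $\sum_iy_i^4$. Given $(y,\mathcal A)$, the part on $\mathcal O$, if $\mathcal O$ is nonempty, has variance at most $2\sum_iy_i^4$ and mean

$$\Big(\sum_{i\in\mathcal O}e_i\Big)\cdot\frac1{M_2}\sum_{i\in\mathcal O}y_i^2.$$

This mean has second moment $O(M)$, because $\mathbb E(\sum_{i\in\mathcal O}e_i)^2\le M$ and $y$ is independent of $\mathcal A$. So the true score is $\varepsilon\|\beta\|^2+\xi$ with $\mathbb E\xi^2\le CM$.

Let $t=\ell^{-1/4}$. The chi-square lower tail gives $\Pr(\|\beta\|^2\le tsM)\le\sqrt{et}$. Hence, except with probability $O(\sqrt t+1/(\lambda t^2))=o(1)$, the true score is at least $\varepsilon tsM/2$ and $\sum_iy_i^4\le M/t$.

Given $\tilde y$, a wrong score is a Rademacher sum whose squared coefficients total at most $\sum_iy_i^4$. By Hoeffding's inequality, it reaches $\varepsilon tsM/2$ with probability at most $\exp(-s^2\lambda t^3/8)=o(1/L)$. ∎

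### C.3 Choice of Parameters

Let $c$ be small. Since $L\ge2$, the hypothesis gives $\Psi\ge\ell^4/(2c)$.

**Case 1: $\kappa_0\ge\Psi/2$.** Use histogram mode with $h=\kappa_0/\ell$. Then $8\ell^2\le h\le\sqrt{s\mu}$, $Nh^2\le M/\ell^3$, and $\tau^2/h^2\ge s\ell^2$. Also $N\ge\Psi/(3200\ell^3)$, which exceeds both $8\ell$ and $16\log L$. Lemma 5 applies.

**Case 2: $\lambda\kappa_1\ge\Psi/2$ and $\kappa_1\ge8\ell^3$.** Use position mode with $h=\kappa_1/\ell$. Again $8\ell^2\le h\le\sqrt{s\mu}$ and $Nh^2\le M/\ell^3$. Since $M_1/r\ge\kappa_1^2/2$, we have $\varepsilon\tau^2/h^2\ge s\ell^2/2$. Also $\varepsilon N=\lambda\kappa_1/(1600\ell^3)\ge\Psi/(3200\ell^3)$. Lemma 5 applies.

**Case 3: $\lambda\kappa_1\ge\Psi/2$ and $\kappa_1<8\ell^3$.** Then $\lambda\ge\Psi/(16\ell^3)\ge\ell\log L/(16c)$, and Lemma 6 applies. ∎

## Appendix D: Proof of Theorem 2

### D.1 A Gaussian Representation

Let $\mathcal S_{k'}$ be the column span of $X_{k'}$, where the $X_{k'}$ are independent standard Gaussian $M\times r$ matrices. Let $b$ be uniform on the unit sphere of $\mathbb R^r$, and put $g=X_kb\sim\mathcal N(0,I_M)$. Independently, let $\alpha>0$ satisfy $\alpha^2/\tau^2\sim\mathrm{Beta}(\frac r2,\frac{M-r}2)$.

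By rotation invariance, $\|g\|$ is independent of $(\mathcal S_k,g/\|g\|)$, and the direction of $g$ is uniform in $\mathcal S_k$. Also $\alpha^2\|g\|^2\sim\tau^2\chi_r^2$. So we may take $x=\alpha g$. Given the subspaces, the Haar bases are independent of $x$ and carry no further information.

Since $r\to\infty$, we have $\alpha^2\to s$ in probability. With $\rho=s/(1+s)$, the threshold $M_1=M_1^*$ reads $\rho\lambda=2\sqrt{r\log L}$.

### D.2 The Cosine Rule

Let $\varphi$ be the permutation. Given $\varphi$, the sum $\sum_ig_ig_{\varphi(i)}$ has mean at least $M_1$ and variance at most $2M$. So $\langle g,\tilde y\rangle\ge\alpha M_1-O_P(\sqrt M)$. Since $\lambda\to\infty$, the cosine $\gamma$ between $g$ and $\tilde y$ satisfies $M\gamma^2\ge(1-o_P(1))\rho\lambda$.

Given $(g,\tilde y)$, the space $\mathcal S_k$ is spanned by $g$ and a uniform $(r-1)$-dimensional subspace of $g^\perp$. Thus $\cos^2(\tilde y,\mathcal S_k)=\gamma^2(1-B)+B$ with $B\sim\mathrm{Beta}(\frac{r-1}2,\frac{M-r}2)$, and

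$$M\cos^2(\tilde y,\mathcal S_k)\ge r+(1-o_P(1))\rho\lambda-O_P(\sqrt r).$$

For a wrong subspace, the squared cosine is a ratio $\chi_r^2/\chi_M^2$. Each of the bounds $\chi_r^2\le r+2\sqrt{ru}+2u$ and $\chi_M^2\ge M-2\sqrt{Mu}$ fails with probability at most $e^{-u}$ (Laurent and Massart 2000). Take $u=\log L+\sqrt{\log L}$, and recall that $u=o(r)$ and $r=o(M)$. With probability $1-o(1)$,

$$\max_{k'\ne k}M\cos^2(\tilde y,\mathcal S_{k'})\le r+(2+o(1))\sqrt{r\log L}.$$

Since $\rho\lambda\ge2(1+\zeta)^2\sqrt{r\log L}$, part (a) follows.

### D.3 The Converse

Reveal $\alpha$ and all the $X_{k'}$ to the classifier. It suffices to treat every deterministic sequence with $\alpha^2\to s$. Divide $\tilde y$ by $\sqrt{1+\alpha^2}$ and redefine $\rho=\alpha^2/(1+\alpha^2)$. Put

$$\theta=\frac{\rho\lambda}r,\qquad F=\frac{r\theta^2}4.$$

For large $M$ the hypothesis gives $F\le(1-\zeta)\log L$. In particular, $\theta\to0$.

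Let $P'$ be the model in which the entries of $\tilde y$ on $\mathcal O$ are replaced by independent standard Gaussians. Apply Proposition 2 conditionally on $(k,b,\mathcal A)$. By Cauchy–Schwarz, every event satisfies $\Pr(E)\le C\sqrt{P'(E)}$. It therefore suffices to show that $P'(\hat k=k)\to0$. We use the standard truncated second moment method.

Let $Q$ be the law under which $\tilde y\sim\mathcal N(0,I_M)$ is independent of the matrices. Given $k$ and $b$, and writing $X=X_k$, the density of $P'$ with respect to $Q$ is

$$\Lambda_b=\mathbb E_{\mathcal A}\prod_{i\in\mathcal A}\mathcal K\big((Xb)_i,\tilde y_i\big).$$

Here $\mathcal K=\sum_{j\ge0}\rho^{j/2}h_j\otimes h_j$ is Mehler's kernel, and the $h_j$ are the orthonormal Hermite polynomials.

Let $\mathcal E_b$ be events determined by $(X,\tilde y)$ that hold, for the true $b$, with $P'$-probability $1-o(1)$. Set $Z=\mathbb E_b[\Lambda_b\mathbf 1_{\mathcal E_b}]$, and let $Z_{k'}$ be its value at $X=X_{k'}$. Then

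$$P'(\hat k=k)\le o(1)+\frac1L\,\mathbb E_Q\max_{k'}Z_{k'}\le o(1)+\sqrt{\mathbb E_QZ^2/L}.\tag{7}$$

Let $b',\mathcal A'$ be independent copies of $b,\mathcal A$, and put $t=\langle b,b'\rangle$. Hermite orthogonality, followed by comparison of $|\mathcal A\cap\mathcal A'|$ with $\mathrm{Bin}(M_1,\varepsilon)$, gives

$$\mathbb E_Q\Lambda_b\Lambda_{b'}=\mathbb E(1-\rho t)^{-|\mathcal A\cap\mathcal A'|}\le\exp\Big(\frac{\lambda\rho t}{1-\rho t}\Big)\le e^{r\theta t+C\lambda t^2}.\tag{8}$$

The overlap satisfies $\mathbb Ee^{ut}\le e^{u^2/(2r)}$ for all real $u$. Write $e^{C\lambda t^2}=\mathbb E_\xi e^{\sqrt{2C\lambda}\,\xi t}$ with $\xi$ standard Gaussian. Since $\lambda=o(r)$, we obtain

$$\mathbb Ee^{ut+C\lambda t^2}\le(1+o(1))\exp\Big((1+o(1))\frac{u^2}{2r}\Big).\tag{9}$$

If $F\le\frac14\log L$, use no truncation. Then (8) and (9) give $\mathbb E_QZ^2\le L^{1/2+o(1)}$, and (7) tends to zero.

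Otherwise $F\to\infty$, so $r\theta\gg\sqrt r$. Put $G=X^\top\tilde y/\|\tilde y\|$ and $\nu=\zeta/10$, and take

$$\mathcal E_b=\Big\{\langle G,b\rangle\ge\sqrt{(1-\nu)r\theta},\quad\|G\|^2\le r+(1+\nu)r\theta\Big\}.$$

Under $P'$ we have $\langle G,b\rangle=(1+o_P(1))\sqrt{r\theta}$, and the rest of $\|G\|^2$ is $\chi^2_{r-1}=r+O_P(\sqrt r)$. So $\mathcal E_b$ has probability $1-o(1)$.

On $\mathcal E_b\cap\mathcal E_{b'}$, the projection of $G$ on $\operatorname{span}(b,b')$ has squared norm at least

$$\frac{\langle G,b+b'\rangle^2}{2(1+t)}\ge2(1-\nu)r\theta(1-t).$$

The orthogonal component $G_\perp$ therefore satisfies

$$\|G_\perp\|^2\le r+r\theta(-1+2t+5\nu).$$

Under $Q$, the variable $\|G_\perp\|^2$ is $\chi_{r-2}^2$ and is independent of $(\tilde y,Xb,Xb')$, hence of $\Lambda_b\Lambda_{b'}$. The Chernoff bound with parameter $\theta/2$ shows that the last inequality has probability at most

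$$(1+\theta)^{-(r-2)/2}\exp\Big(\frac\theta2\big[r+r\theta(-1+2t+5\nu)\big]\Big)\le e^{\theta+F(-1+4t+\zeta)}.$$

Multiply by (8), and apply (9) with $u=r\theta+4F=r\theta(1+\theta)$. This yields

$$\mathbb E_QZ^2\le e^{(1+\zeta+o(1))F}\le L^{1-\zeta^2+o(1)}.$$

So (7) tends to zero, which proves part (b). ∎
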